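# When does a vanishing penalty survive sampling? Accuracy limits for fixed-time distributed resource management

Claude

*Autonomous unpublished manuscript*

**Abstract:** A recent fixed-time (FXT) algorithm for the time-varying (TV) resource management problem (RMP) couples marginal costs through a signum law and lets the smoothing width $\epsilon$ of its penalty tend to zero. This paper determines its accuracy under sampling with period $h$, for smooth strongly convex costs, Lipschitz data, sufficient gains and feasible initial allocations. On every connected non-complete graph, the worst-case error for a constant width has order $\epsilon+\min\{1,h/\epsilon\}$. No schedule of widths, and no monotone coupling bounded independently of $h$, improves on the order $\sqrt h$. With a vanishing width, the worst-case error tends to zero with $h$ only on complete graphs. For static problems, stars are the only further exception. On any other graph, some quadratic problem retains an error bounded below independently of $h$, provided that the penalty weight is large and the power readings carry arbitrarily small rounding or noise.

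**Keywords:** Distributed time-varying optimization; Optimal resource management; Sampled-data systems; Penalty functions; Lower bounds

## 1. Introduction

Distributed dispatch in a microgrid (MG) is often carried out by moving power from agents with high marginal cost to neighbors with low marginal cost. Generation limits can be included through the smoothed exact penalty of Pinar and Zenios [2]. A fixed smoothing width leaves a small bias [3,4].

To remove this bias, Zhou, Laghrouche and Ait-Amirat [1] let the width decay exponentially inside a continuous-time FXT signum protocol. Real agents, however, communicate at discrete instants. Whatever the sampling period, the smoothing band eventually becomes narrower than a single update. It is natural to ask whether the vanishing penalty still delivers the optimum, up to an error that disappears with the sampling period.

The closest results leave this question open. In continuous time, the unsmoothed penalty is exact under linear coupling [5], and TV limits can be treated by projection and feedforward [6]. In discrete time, linear and nonlinear exchanges have been analyzed for costs of bounded curvature [7,8]. For a related single-bit protocol, Doostmohammadian and Pequito [9] report an $O(h)$ residual whose constant grows with the curvature of a fixed penalty. Such estimates give no information when the curvature diverges.

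The underlying mechanisms are known in sliding-mode theory. When a switching variable enters a system nonlinearly, rapid switching and smoothing can produce different motions [10–12]. Intersecting switching surfaces add further ambiguity [13], and fast oscillation averages out a relay [14]. The present paper works out what these effects cost in dispatch, and on which networks.

Under Assumptions 1 and 2 below, the contributions are the following.

1) On arbitrarily switching connected graphs, a constant width gives error $O(\epsilon+\min\{1,h/\epsilon\})$ after a time independent of $h$ and $\epsilon$. The required gain does not depend on $\epsilon$, even when the limits move.

2) This order is attained on every fixed non-complete graph, with exact readings and arbitrarily slow data. The resulting $\sqrt h$ barrier holds for all schedules and all uniformly bounded odd monotone couplings.

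3) Fixed graphs are classified for a vanishing width. Complete graphs retain exactness as $h\to0$, and stars retain it for static problems only. Every other graph loses it on a static problem, for large penalty weights and arbitrarily small reading errors.

Sections 2 and 3 introduce the tools and the problem. Section 4 proves the results, Section 5 gives an example, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Graph Theory

Graphs $G=(\mathcal V,E)$ are undirected and unweighted, with $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and neighbor sets $N_i$. A star is a tree in which one node is adjacent to all others.

**Lemma 1.** *A connected graph that is neither complete nor a star contains a path on four distinct nodes whose first and third nodes are not adjacent.*

**Proof.** There is a path $w,p,q$ with $w$ and $q$ distinct and non-adjacent. If either end has a second neighbor, extend the path at that end. Otherwise $w$ is a leaf. Since the graph is not a star, $p$ has a neighbor $q'$ of degree at least two, and we extend $w,p,q'$. □

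### 2.2. Definitions and Lemmas

We write $\|\cdot\|$ for the maximum norm and $|B|$ for the Lebesgue measure of a set $B$. If a vector has zero sum and all its entries are at most $r$, then its norm is at most $Nr$. For a nondecreasing function $g$, $p\le q$ and $r>0$, cancellation gives

$$\int_p^q[g(y+r)-g(y-r)]\,dy\le 2r\,[g(q+r)-g(p-r)].\tag{1}$$

**Lemma 2** (one-sided maximal inequality [15])**.** *Let $B\subset\mathbb R$ be measurable and $\theta>0$. The set of $y$ such that $|B\cap[y,y+r]|>\theta r$ for some $r>0$ has measure at most $|B|/\theta$.*

## 3. Problem Formulation

### 3.1. The TV RMP

The agents seek the solution $P^*(t)$ of

$$\min\sum_iC_i(P_i,t)\quad\text{s.t.}\quad\sum_iP_i=d,\qquad P_i^{\min}(t)\le P_i\le P_i^{\max}(t).\tag{2}$$

Write $M_i=\partial C_i/\partial P_i$. An allocation is *balanced* if its sum is $d$. The problem is *static* if its data do not depend on $t$.

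**Assumption 1.** Problem (2) is feasible for all $t\ge0$, and there are positive constants $\omega,\Omega,\nu,m$ such that:

- all difference quotients of $M_i(\cdot,t)$ lie in $[\omega,\Omega]$;
- $M_i(y,\cdot)$ is $\omega\nu$-Lipschitz, and the limits are $\nu$-Lipschitz;
- $|M_i(y,t)|\le m$ for $y$ between the limits.

### 3.2. Penalized Marginal Costs

Let $S(z)=\min\{1,\max\{0,z\}\}$. The penalty of [1], with weight $\zeta$ and width $\epsilon$, gives the marginal cost

$$\Xi_i^\epsilon(y,t)=M_i(y,t)+\zeta S\Big(\frac{y-P_i^{\max}(t)}{\epsilon}\Big)-\zeta S\Big(\frac{P_i^{\min}(t)-y}{\epsilon}\Big).\tag{3}$$

Let $P^\epsilon(t)$ be the balanced allocation that equalizes these quantities. The next lemma records standard consequences of the optimality conditions.

**Lemma 3.** *Let Assumption 1 hold and $\zeta>2m$. There is $\lambda(t)\in[-m,m]$ such that*

$$\operatorname{sign}(y-P_i^*)\,(\Xi_i^\epsilon(y,t)-\lambda)\ge\omega|y-P_i^*|\quad\text{whenever }|y-P_i^*|\ge\epsilon.\tag{4}$$

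*Moreover, $\|P^\epsilon(t)-P^*(t)\|\le N\epsilon$ and $\|P^*(t)-P^*(t')\|\le N\nu|t-t'|$.*

**Proof.** Let $\pi_i(\lambda,t)$ be the projection of $M_i(\cdot,t)^{-1}(\lambda)$ onto the interval between the limits. It is continuous and nondecreasing in $\lambda$, and $\nu$-Lipschitz in $t$. It equals the lower limit at $-m$ and the upper limit at $m$. Hence some $\lambda\in[-m,m]$ makes $\pi$ balanced, and the KKT conditions give $\pi=P^*$.

The number $\mu_i=\lambda-M_i(P_i^*,t)$ is less than $\zeta$, and is positive only if $P_i^*=P_i^{\max}$. For $y\ge P_i^*+\epsilon$, the penalty part of (3) is nonnegative, and equals $\zeta$ if $P_i^*=P_i^{\max}$. It is therefore at least $\mu_i$, which proves (4) on this side. The other side is symmetric.

If the common marginal cost at $P^\epsilon$ is at most $\lambda$, then (4) gives $P_i^\epsilon-P_i^*<\epsilon$ for all $i$. The opposite case is symmetric. Similarly, $\lambda(t)\le\lambda(t')$ gives $P_i^*(t)-P_i^*(t')\le\nu|t-t'|$ for all $i$. Both differences have zero sum, and the norm bounds follow. □

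### 3.3. A Family of Quadratic Problems

Take numbers $a_i\ge0$ and a $\nu$-Lipschitz function $b(t)\in\mathbb R^N$ with zero sum and $b(0)=0$. Call agent $i$ *free* if $a_i=0$ and *saturated* otherwise. Set $d=0$ and

$$C_i=\tfrac12(P_i-b_i-a_i)^2,\qquad P_i^{\min}=b_i-1,\qquad P_i^{\max}=\begin{cases}b_i+1,&i\text{ free},\\ b_i,&i\text{ saturated}.\end{cases}\tag{5}$$

Then $P^*=b$, and Assumption 1 holds with $\omega=\Omega=1$ and $m=1+\max_ia_i$. At $P_i=b_i+x$ with $|x|\le1$, the marginal cost (3) is $x$ for a free agent and $x-a_i+\zeta S(x/\epsilon)$ for a saturated one.

## 4. Main Results

### 4.1. The Sampled FXT Algorithm

In the power variables, the protocol [1, Eq. (12)] is $\dot P_i=-\sum_{j\in N_i}\phi(\xi_i-\xi_j)$, where $\xi_i$ is the penalized marginal cost and

$$\phi(z)=(\gamma+|z|^\beta)\operatorname{sign}z,\qquad\beta>1,\qquad\phi(0)=0.$$

Holding the input constant between the instants $t_k=kh$ gives

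$$P^{k+1}=P^k+hu^k,\qquad u_i^k=-\sum_{j\in N_i^k}\phi(\xi_i^k-\xi_j^k),\tag{6}$$

$$\xi_i^k=\Xi_i^{\epsilon_k}(P_i^k+n_i^k,t_k).\tag{7}$$

Here $P_i^k+n_i^k$ is the agent's *reading* of its own power. A *schedule* is any prescribed sequence $\epsilon_k\in(0,1]$, and $\bar\epsilon=\limsup_k\epsilon_k$. The choice in [1] is $\epsilon_k=\epsilon_0e^{-\alpha t_k}$.

For every $f\in\mathbb R^N$, oddness of $\phi$ gives

$$-\sum_if_iu_i^k=\sum_{\{i,j\}\in E_k}(f_i-f_j)\,\phi(\xi_i^k-\xi_j^k).\tag{8}$$

In particular, (6) preserves balance.

**Assumption 2.** Each graph $G_k=(\mathcal V,E_k)$ is connected, $P^0$ is feasible at time zero, and $|n_i^k|\le h$. The gains satisfy $\zeta>2m$ and $\gamma>2N\nu$.

Some restriction on $P^0$ is needed, because explicit discretizations of superlinear feedback diverge from distant states [16].

Put $e^k=P^k-P^*(t_k)$. Unless stated otherwise, $K,c,T$ and $h_0\le1$ denote positive constants depending only on $N,\omega,\Omega,\nu,m,\zeta,\gamma,\beta$. The values of $K$ and $c$ may change between lines.

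### 4.2. Convergence Analysis

#### 4.2.1. Switching Graph Case

We use the usual cost-gap Lyapunov function. Time variation is measured by shifts of the power variable, since this measure does not deteriorate as $\epsilon\to0$.

**Lemma 4.** *Let the graphs be connected, $\gamma>2N\nu$ and $R\ge1$. Suppose that functions $g_i$ satisfy, for $y\ge y'$ and all $t,t'$,*

$$\omega(y-y')\le g_i(y,t)-g_i(y',t)\le\min\{H(y-y'),\,R(1+y-y')\},$$

$$g_i(y,t)\le g_i(y+\nu|t-t'|,t').$$

*Let $Q(t)$ be the balanced allocation equalizing the $g_i$. Let $P^k$ follow (6) with any numbers $\xi_i^k$ such that $|\xi_i^k-g_i(P_i^k,t_k)|\le\rho\le R$, from a balanced $P^0$ with $\|P^0-Q(0)\|\le R$.*

*There are $c,K,T>0$, depending only on $R,N,\omega,\nu,\gamma,\beta$, such that $hH\le c$ implies*

$$\|P^k-Q(t_k)\|\le K\ \text{ for all }k,\qquad\|P^k-Q(t_k)\|\le K(\rho+hH)\ \text{ for }t_k\ge T.$$

**Proof.** Let $\ell(t)$ be the common value of $g_i(Q_i(t),t)$. For balanced $P$, define

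$$V(P,t)=\sum_i\int_{Q_i(t)}^{P_i}g_i(y,t)\,dy=\sum_i\int_{Q_i(t)}^{P_i}[g_i(y,t)-\ell(t)]\,dy.$$

Write $V_k=V(P^k,t_k)$, $g_i^k=g_i(P_i^k,t_k)$ and $s_k=\max_ig_i^k-\min_ig_i^k$. Balance places $\ell(t_k)$ between these two extremes. Hence

$$\tfrac\omega2\|P^k-Q(t_k)\|^2\le V_k\le Ns_k^2/\omega.\tag{9}$$

Consider first the state update. On an edge, put $z=g_i^k-g_j^k$. Separating the cases $|z|>2\rho$ and $|z|\le2\rho$ yields

$$z\,\phi(\xi_i^k-\xi_j^k)\ge\gamma|z|-2\rho(\gamma+\phi(4R)).$$

By connectivity, the numbers $|z|$ sum to at least $s_k$. With (8), this gives

$$V(P^{k+1},t_k)\le V_k-h\gamma s_k+hK_1\rho+\tfrac12NHh^2\|u^k\|^2.$$

Consider next the data update. Since $V(Q(t_{k+1}),t_k)\ge0$,

$$V_{k+1}-V(P^{k+1},t_k)\le\sum_i\int_{Q_i(t_{k+1})}^{P_i^{k+1}}[g_i(y,t_{k+1})-g_i(y,t_k)]\,dy.$$

The integrand has modulus at most $g_i(y+\nu h,t_{k+1})-g_i(y-\nu h,t_{k+1})$. By (1), the sum is at most $2N\nu h(s_{k+1}+2H\nu h)$. Also $s_{k+1}\le s_k+2Hh(\|u^k\|+\nu)$. Combining these estimates with (9) gives

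$$V_{k+1}\le V_k-2\sigma h\sqrt{V_k}+h\big[K_1\rho+K_2hH(1+\|u^k\|^2)\big],\tag{10}$$

where $2\sigma=(\gamma-2N\nu)\sqrt{\omega/N}$.

Set $\bar\eta=K_1R+1$ and $\bar V=NR^2(1+R)+(\bar\eta/\sigma)^2+\bar\eta$, so that $V_0\le\bar V$. If $V_k\le\bar V$, then (9) and the bound involving $R$ give $\|u^k\|\le\bar u$, with $\bar u$ independent of $H$. Choose $c\le\min\{1,\omega\}$ with $K_2c(1+\bar u^2)\le1$. Then $h\le1$, and the bracket in (10) is at most

$$\eta:=K_1\rho+K_2(1+\bar u^2)hH\le\bar\eta.$$

If $\sqrt{V_k}\ge\eta/\sigma$, then $\sqrt{V_{k+1}}\le\sqrt{V_k}-\sigma h/2$. Otherwise $V_{k+1}\le(\eta/\sigma)^2+h\eta$. By induction $V_k\le\bar V$ for all $k$, and $V_k\le(\eta/\sigma)^2+h\eta$ once $t_k\ge1+2\sqrt{\bar V}/\sigma$. Since $h\le\eta/(K_2\omega)$, both claims follow from (9). □

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for $h\le h_0$.*

*(i) For every schedule, $\|e^k\|$, $\|\xi^k\|$ and $\|u^k\|$ are at most $K$.*

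*(ii) If $\epsilon_k\equiv\epsilon$, then $\|e^k\|\le K(\epsilon+\min\{1,h/\epsilon\})$ for $t_k\ge T$.*

**Proof.** Each feasible interval has length at most $2m/\omega$, so $\|e^0\|\le2m/\omega$.

For (i), take $g_i=M_i$, $H=\Omega$ and $\rho=\zeta+\Omega$. The value $\ell$ lies between the extremes of the $M_i(P_i^*,t)$. Thus $|\ell|\le m$ and $\|Q-P^*\|\le2m/\omega$. Lemma 4 bounds $e^k$, and (6) and (7) then bound $\xi^k$ and $u^k$.

For (ii), take $g_i=\Xi_i^\epsilon$, $H=(\Omega+\zeta)/\epsilon$ and $\rho=hH$. Each of the three terms in (3) satisfies the shift inequality. The penalty part is bounded by $\zeta$, so $R$ can be chosen independently of $\epsilon$. If $hH\le c$, Lemmas 3 and 4 give $\|e^k\|\le N\epsilon+2KhH$ for $t_k\ge T$. Otherwise $h/\epsilon$ exceeds a positive constant, and (i) suffices. □

#### 4.2.2. Complete Graph and Star Case

These graphs admit a quadratic Lyapunov function that does not involve the penalty.

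**Theorem 2.** *Let Assumptions 1 and 2 hold on a fixed graph, with $h\le h_0$ and any schedule.*

*(i) If the graph is complete, then $\limsup_k\|e^k\|\le K(h+\bar\epsilon)$.*

*(ii) If the graph is a star and the problem is static, then $\limsup_k\|e^k\|\le K(h+\bar\epsilon)^{1/(1+\beta)}$.*

**Proof.** Put $\theta=\bar\epsilon+2h\le3$, and take $k$ so large that $\epsilon_k\le\bar\epsilon+h$ from then on. We omit the index $k$ where possible. By (4),

$$|e_i|\ge\theta\quad\Longrightarrow\quad\operatorname{sign}(e_i)(\xi_i-\lambda)\ge\omega|e_i|/2.\tag{11}$$

For the complete graph, let $I=\mathcal V$ and $\Psi(y)=\sum_j\phi(y-\xi_j)$. For the star with center 1, let $I=\mathcal V\setminus\{1\}$ and $\Psi(y)=\phi(y-\xi_1)$, so that $\Psi(\xi_1)=0$. In both cases $u_i=-\Psi(\xi_i)$ on $I$. Since $e$ has zero sum, $V=\frac12\sum_{i\in I}e_i^2$ is comparable to $\|e\|^2$, and

$$-\sum_{i\in I}e_iu_i=\sum_{i\in\mathcal V}e_i\,[\Psi(\xi_i)-\Psi(\lambda)].\tag{12}$$

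By Theorem 1(i), each term with $|e_i|<\theta$ is at least $-K\theta$. The other terms are nonnegative, by (11) and monotonicity of $\Psi$.

On the complete graph, the summand $j=i$ of $\Psi$ shows that each of these other terms is at least $\gamma|e_i|$. Lemma 3 bounds the motion of $P^*$, and we obtain

$$V_{k+1}\le V_k-h(\gamma-N\nu)\sum_i|e_i|+Kh\theta.$$

On the star, we use $|\phi(y)-\phi(y')|\ge2^{1-\beta}|y-y'|^\beta$ in (12). As $P^*$ is constant,

$$V_{k+1}\le V_k-ch\|e\|^{1+\beta}+Kh\theta.$$

Thus $V_{k+1}\le V_k-h(cV_k^{p/2}-K\theta)$, with $p=1$ or $p=1+\beta$ respectively. Above the level $(2K\theta/c)^{2/p}$, the sequence drops by at least $Kh\theta$ per step. Below that level, it rises by at most $Kh\theta$. Hence $\limsup_kV_k=O(\theta^{2/p})$. □

### 4.3. Lower Bounds

#### 4.3.1. Time-Varying Case

The idea is that saturated agents can hide a difference in marginal cost between two free agents.

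**Theorem 3.** *Fix a connected non-complete graph, $\zeta>6$, $\nu>0$ and $\Phi>0$. There is $c>0$, depending only on $N,\nu,\Phi$, with the following property.*

*Replace $\phi$ by any odd nondecreasing function with $\phi(2\zeta)\le\Phi$. Take any $h>0$, any schedule, and any $\delta\in(0,c]$ such that*

$$\delta\min\{\delta,\bar\epsilon\}\le ch.\tag{13}$$

*Then for some problem (5) with all $a_i\le2$, the trajectory from $P^0=P^*(0)$ with exact readings satisfies $\limsup_k\|e^k\|\ge\delta$. The problem may depend on $h$, $\delta$, $\phi$ and the schedule.*

**Proof.** Put $\eta=\nu/(3N)$, $\kappa=16\Phi/\eta$ and $c=\frac14\min\{1,1/\kappa,\eta/\kappa\}$. Label two non-adjacent nodes 1 and 2, and make them free. All other agents are saturated, with a common $a_i=a$.

*Step 1: choice of $a$.* Let

$$B=\{y\in[-\zeta,\zeta]:\phi(y+4\delta)-\phi(y-4\delta)>\eta\}.$$

By (1), $|B|\le\kappa\delta\le1/4$. Consider the conditions

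$$-a\notin B,\qquad\zeta-a\notin B,\qquad|B\cap[-a,-a+r]|\le4\kappa\delta r\ \text{ for all }r>0.\tag{14}$$

Each excludes a set of values of $a$ of measure at most $1/4$, the third by Lemma 2. Fix $a\in[1,2]$ satisfying all three, and define

$$Z_k=\{x\in(0,\min\{\epsilon_k,\delta\}):-a+(1+\zeta/\epsilon_k)x\in B\}.$$

Then $|Z_k|\le4\kappa\delta\min\{\epsilon_k,\delta\}$. By (13), $|Z_k|<2\eta h$ for all large $k$.

*Step 2: a first problem.* Let $b$ have constant slope $w^k$ on $[t_k,t_{k+1}]$. The error obeys

$$e^{k+1}=e^k+hu^k-hw^k,\tag{15}$$

where $u^k$ depends only on $e^k$ and $\epsilon_k$.

Take $w^k=0$ until the bound on $|Z_{k+1}|$ applies for good. From then on, for each saturated $i$, choose $w_i^k\in[-\eta,\eta]$ so that $e_i^{k+1}\notin Z_{k+1}$. This is possible because the available values fill an interval of length $2\eta h$. Set $w_2^k=0$, and choose $w_1^k$ to give zero sum. Then $\|w^k\|\le N\eta$, so the problem is admissible.

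If $\limsup_k\|e^k\|\ge\delta$, we are done. Otherwise there is $k_0$ such that, for all $k\ge k_0$, $\|e^k\|<\delta$ and no saturated coordinate lies in $Z_k$.

*Step 3: a second problem.* Put $v=(1,-1,0,\dots,0)$ and

$$\tilde e^k=e^k+\tau_kv,\qquad\tau_k=\min\{2\delta,\ \eta h\max\{0,k-k_0\}\}.$$

Let $\tilde u^k$ be the input computed from $\tilde e^k$. It equals $u^k$ for $k\le k_0$.

For $k>k_0$, the free marginal costs lie in $[-3\delta,3\delta]$ in both configurations. Each saturated marginal cost $\xi_i^k$ is the same in both, and lies within $\delta$ of a point $y\in[-\zeta,\zeta]\setminus B$. Indeed, take $y=-a$ if $e_i^k\le0$, take $y=\zeta-a$ if $e_i^k\ge\epsilon_k$, and take $y=\xi_i^k$ otherwise.

On an edge from a saturated agent to a free one, both arguments of $\phi$ therefore lie in $[y-4\delta,y+4\delta]$. The two flows differ by at most $\eta$. Flows between saturated agents are unchanged, and there is no edge $\{1,2\}$. Hence $\|\tilde u^k-u^k\|\le N\eta$.

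Now define

$$\tilde w^k=w^k+\tilde u^k-u^k-\frac{\tau_{k+1}-\tau_k}{h}\,v.$$

This vector has zero sum and norm at most $(2N+1)\eta\le\nu$. By (15), $\tilde e^{k+1}=\tilde e^k+h\tilde u^k-h\tilde w^k$. Thus $\tilde e^k$ is the error trajectory of the admissible problem with slopes $\tilde w^k$. Eventually $\tau_k=2\delta$, and then $\tilde e_1^k>\delta$. □

**Remark 1.** Theorem 3 covers the smooth substitutes for the sign function suggested in [1, Remark 4], even when their steepness is tuned to $h$. For all of them one may take $\Phi=\gamma+(2\zeta)^\beta$.

#### 4.3.2. Static Case

We return to the coupling of Section 4.1. Two adjacent saturated agents can then drive the network away from a constant optimum.

**Theorem 4.** *Fix $\gamma>0$, $\beta>1$ and a connected graph that is neither complete nor a star. There are a static problem (5) with two saturated agents, and constants $r,\zeta_0>0$, with the following property.*

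*Let $\zeta\ge\zeta_0$, $h\le r$ and $\epsilon_k\to0$, and take any balanced $P^0$. Then $\limsup_k\|e^k\|\ge r$ in each of these cases:*

*(i) always, if readings are rounded to the nearest multiple of any fixed $q\in(0,h]$;*

*(ii) almost surely, if the $n_i^k$ are independent and uniform on $[-q_k,q_k]$, where $0<q_k\le h$ and $\sum_k\epsilon_k/q_k<\infty$.*

**Proof.** By Lemma 1, label a path $1,2,3,4$ with 1 and 3 non-adjacent. Set $f_2=0$, $f_3=1$, $f_4=\deg(3)$ and $f_j=0$ for $j>4$. Set $f_1=-1-f_4$ if 2 and 4 are adjacent, and $f_1=-1$ otherwise. Then

$$\sum_{j\in N_2}(f_2-f_j)=\sum_{j\in N_3}(f_3-f_j)=0.\tag{16}$$

Let $\Gamma$ be the sum of $|f_i-f_j|$ over the edges meeting neither 2 nor 3. Choose $a\ge1$ so large that

$$\phi(2a)-2\phi(a)=(2^\beta-2)a^\beta-\gamma\ge\gamma\Gamma+3.\tag{17}$$

In (5), take $b=0$, $a_2=a$, $a_3=2a$, and all other agents free. Then $e^k=P^k$.

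The readings of agents 2 and 3 fall in $(0,\epsilon_k)$ only finitely often. In case (i), this is because $\epsilon_k<q$ eventually. In case (ii), each such event has probability at most $\epsilon_k/(2q_k)$, and the Borel–Cantelli lemma applies.

Consider a later step with $\|P^k\|\le r$, where $r\le1/8$ will be fixed below. Every reading has modulus at most $2r$, so

$$|\xi_i-(\zeta\chi_i-a_i)|\le2r,$$

where $\chi_2,\chi_3\in\{0,1\}$ and $\chi_i=0$ for free agents. Put $D=-\sum_if_iu_i$ and $U=-u_2-u_3$.

Suppose first that $\chi_2=\chi_3=0$. By (16), the coefficients $f_2-f_j$ over the free neighbors of 2 sum to $1$. The corresponding sum at 3 is $-1$. As $r\to0$, the contribution to (8) of the edges meeting 2 or 3 therefore tends uniformly to

$$\phi(-a)-\phi(-2a)-\phi(a)=\phi(2a)-2\phi(a).$$

The remaining edges contribute at least $-\Gamma\phi(4r)$. By (17), we can fix $r$, independently of $\zeta$, so that $D\ge2$. In this case $U$ is also bounded independently of $\zeta$.

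In the other three cases, uniformly as $\zeta\to\infty$,

$$\phi(\xi_i-\xi_j)=\zeta^\beta(\chi_i-\chi_j)+O(\zeta^{\beta-1}).$$

By (16), the leading terms cancel in (8), so $D=O(\zeta^{\beta-1})$. Each of 2 and 3 has a free neighbor, so $U\ge\zeta^\beta-O(\zeta^{\beta-1})$.

For all large $\zeta$, we thus have $D+\zeta^{-1/2}U\ge1$ in all four cases. Consequently the linear function

$$W(P)=-\sum_if_iP_i-\zeta^{-1/2}(P_2+P_3)$$

increases by at least $h$ at every late step with $\|P^k\|\le r$. It is bounded on this ball, so the trajectory cannot eventually remain there. □

**Remark 2.** For the exponential schedule, case (ii) allows $q_k=h\sqrt{\epsilon_k}$, so the noise may itself vanish exponentially. Reading errors serve only to exclude trajectories that hit the shrinking band $(0,\epsilon_k)$ infinitely often. With exact readings the conclusion holds for all other trajectories, but we do not prove that the exceptional ones have measure zero.

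### 4.4. Optimal Width and Classification of Graphs

Fix a connected graph and the constants in Assumptions 1 and 2. Let $\mathcal E$ be the supremum of $\limsup_k\|e^k\|$ over all admissible problems, initial allocations and reading errors. Let $\mathcal E_{\rm s}$ be the same supremum over static problems. The symbol $\asymp$ denotes equality up to factors independent of $h$ and $\epsilon$.

**Corollary 1.** *Suppose that the graph is not complete, $\omega\le1\le\Omega$ and $m\ge3$. For all sufficiently small $h$, a constant width $\epsilon\in(0,1]$ gives*

$$\mathcal E\asymp\epsilon+\min\{1,h/\epsilon\}.$$

*The infimum of $\mathcal E$ over all schedules has order $\sqrt h$, and $\epsilon_k\equiv\sqrt h$ attains this order.*

**Proof.** Theorem 1 gives the upper bounds. Apply Theorem 3 with $\omega\nu$ in place of $\nu$, so that its problems are admissible. The choice $\delta=\sqrt{ch}$ satisfies (13) for every schedule. The choice $\delta=c\min\{1,h/\epsilon\}$ satisfies it for a constant width.

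For the term $\epsilon$, take (5) with $b=0$, exact readings, agent 1 free and all other $a_i=1$. If $\|e^k\|\le\epsilon/(4\zeta)$, then $\xi_1^k>\xi_i^k$ for all $i\ne1$. Thus $P_1$ decreases by at least $\gamma h$, which cannot happen at all late steps within this ball. □

**Corollary 2.** *Let $\epsilon_k=\epsilon_0e^{-\alpha t_k}$, with $\alpha>0$, on a fixed connected graph.*

*(i) $\mathcal E\to0$ as $h\to0$ for every admissible choice of constants if and only if the graph is complete.*

*(ii) $\mathcal E_{\rm s}\to0$ as $h\to0$ for every admissible choice of constants if and only if the graph is complete or a star.*

**Proof.** Here $\bar\epsilon=0$, so Theorem 2 gives sufficiency. Necessity in (i) is Theorem 3 with $\delta=c$. Necessity in (ii) is Theorem 4(i), with $m=1+2a$, $\zeta>\max\{\zeta_0,2m\}$ and $\nu<\gamma/(2N)$. □

## 5. Numerical Example

The static failure already occurs for moderate parameters, and can be checked by hand. Take the path $1,2,3,4$ and problem (5) with $b=0$ and $(a_i)=(0,1,2,0)$. Let $\beta=2$, $\gamma=5$ and $\zeta=10$.

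Write $J_i=\phi(\xi_i-\xi_{i+1})$. The function $W=-10P_1-5P_2+6P_4$ changes at the rate $5J_1+5J_2+6J_3$. Table 1 lists this rate at the nominal marginal costs $\xi_i=\zeta\chi_i-a_i$.

If all readings are within $0.03$ of the optimum, a flow with nominal argument $z$ changes by at most $0.12|z|+0.0036$. The last column bounds the resulting change in the rate.

**Table 1.** Flows near the optimum when neither saturated reading lies in the smoothing band.

| $(\chi_2,\chi_3)$ | $J_1$ | $J_2$ | $J_3$ | Rate of $W$ | Perturbation |
|---|---|---|---|---|---|
| (0,0) | 6 | 6 | −9 | 6 | 2.7 |
| (1,0) | −86 | 126 | −9 | 146 | 13.5 |
| (0,1) | 6 | −86 | 69 | 14 | 11.9 |
| (1,1) | −86 | 6 | 69 | 14 | 11.9 |

The rate exceeds 2 in every case. Now let $h\le0.005$, with readings rounded to any resolution $q\le h$. On the ball $\|P\|\le0.025$, the range of $W$ has length $1.05$. Hence, once $\epsilon_k$ stays below $q$, the error exceeds $0.025$ at least once in every time interval of length $0.6$, however small $h$ and $q$ are.

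## 6. Conclusion

For the sampled FXT protocol, a vanishing penalty width does not in general give vanishing error. Under the stated assumptions, exactness as $h\to0$ survives on complete graphs and, for static problems, on stars. On non-complete graphs the best worst-case tracking order is $\sqrt h$. Holding the width at $\sqrt h$ attains this order after a time independent of $h$, even under switching.

Two questions remain open. One is whether Theorem 4 holds with exact readings for almost every initial allocation. The other is whether couplings whose amplitude grows as $h\to0$ can improve on $\sqrt h$.
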